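# The sharp rank threshold for spurious local minimizers of the Lyapunov energy on fixed-rank manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Riemannian solvers such as RMAR1 minimize the energy of a Lyapunov equation locally on the manifold of matrices of rank $r$. We ask how large $r$ must be before the energy has no spurious local minimizers. For the Poisson problem on an $n\times n$ grid with a solution of rank at most $s$, we prove that the largest possible rank of a spurious second-order critical point is, up to absolute constants,
$$\Lambda+\min\{s^2,\ s\Lambda^{2/3}\},\qquad \Lambda=\log(n/s).$$
The sharp general theory, which uses only the condition number, asks for a rank of order $sn^4$. Our upper bound holds for every symmetric positive definite Sylvester operator and has a stable version for solutions of full rank. Over the complex numbers, any rank above $2s^2+s$ suffices on every mesh.

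## 1 Introduction

Elliptic problems on tensor-product grids often have solutions of low numerical rank. Riemannian methods compute such solutions by minimizing the energy on the manifold $\mathcal M_r$ of matrices of rank $r$; see, e.g., [VV10, SV21]. A recent example is the multilevel method RMAR1 of Porcelli, Riccietti, and Sutti [PRS26]. Its rank-adaptive version raises $r$ one unit at a time, and in [PRS26, §6.9] every stage ends with an error within 30% of the best error at that rank. The convergence theory, however, guarantees only stationarity. It does not exclude that a stage ends at a poor local minimizer.

In this work, we determine the rank beyond which this cannot happen. We consider
$$\min_{X\in\mathcal M_r} f(X),\qquad f(X)=\tfrac12\langle X,AX+XB\rangle-\langle C,X\rangle, \tag{1.1}$$
where $A\in\mathbb R^{m\times m}$ and $B\in\mathbb R^{n\times n}$ are symmetric positive definite. The unconstrained minimizer $X_*$ solves $AX_*+X_*B=C$. The LYAP problem of [PRS26] is the case in which $A=B$ is the one-dimensional discrete Laplacian. We call a second-order critical point of (1.1) *spurious* if it differs from $X_*$. Our question is the following: *if $X_*$ has rank at most $s$, how large can the rank of a spurious point be?*

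For general objectives with condition number $\kappa$, the answer is known. Critical points of well-conditioned problems were studied in [UV20, HLB20]. In the positive semidefinite setting, Zhang [Zha22] proved that $r>\frac14(\kappa-1)^2s$ excludes spurious points. McRae and Zhang [MZ26] obtained the sharp counterpart for rectangular matrices; see also [Zha24]. For LYAP, the condition number is of order $n^2$ even on matrices of rank one, so these results say nothing for any $r\le n$. Results that go beyond conditioning exist for other operators, such as rank-one measurements [McR26] and the squared stress [Cri26]. We know of no previous nontrivial threshold for LYAP.

Our contributions are the following.

- We bound the rank of spurious points of (1.1) by $2s+L+\min\{s^2,12sL^{2/3}\}$, where $L$ is logarithmic in the condition number of $A$ (Theorem 3.4). A stable version needs no assumption on the rank of $X_*$ (Theorem 3.3).
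- We show that over $\mathbb C$ the rank of spurious points is at most $2s^2+s$, whatever $A$ and $B$ are (Theorem 3.5).
- We construct strict local minimizers, with relative error at least one, whose ranks match these bounds (Theorems 4.2 and 4.4).
- We realize the constructions with the discrete Laplacian itself. This gives the threshold for LYAP in Theorem 5.1, our main result.

### 1.1 Outline of the paper

Section 2 derives two consequences of second-order criticality. Section 3 proves the upper bounds, and Section 4 constructs spurious local minimizers. Section 5 specializes both to LYAP, and Section 6 gives conclusions and open questions.

## 2 Preliminaries on second-order critical points

We write $\langle\cdot,\cdot\rangle$ for the Frobenius inner product, $\|\cdot\|_2$ for the spectral norm, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. The eigenvalues of $A$ are $\lambda_1\le\dots\le\lambda_m$. We set $\mathcal LZ=AZ+ZB$ and $\|Z\|_{\mathcal L}^2=\langle Z,\mathcal LZ\rangle$, so that $\nabla f(X)=\mathcal L(X-X_*)$.

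A point $X\in\mathcal M_r$ is *critical* if $N=\nabla f(X)$ satisfies $X^\top N=0$ and $NX^\top=0$. Let $X(\theta)=X+\theta T+\theta^2T_2+O(\theta^3)$ be a smooth curve in $\mathcal M_r$ through a critical point. The quadratic form of the Riemannian Hessian is then
$$\mathcal H(T)=(f\circ X)''(0)=\|T\|_{\mathcal L}^2+2\langle N,T_2\rangle. \tag{2.1}$$
The orthographic retraction [AO15] gives the explicit form
$$\mathcal H(T)=\|T\|_{\mathcal L}^2+2\langle N,TX^+T\rangle, \tag{2.2}$$
where $X^+$ is the pseudoinverse. The point is *second-order critical* if $\mathcal H\ge0$. Every local minimizer has this property, and $\mathcal H>0$ implies strict local minimality.

For $\tau>0$, we define
$$A_\tau=\tau^{-1/2}(A+\tau I),\qquad B_\tau=\tau^{-1/2}(B+\tau I),\qquad \nu(\tau)=\|A_\tau^{-1/2}NB_\tau^{-1/2}\|_2 .$$
Expanding $A_\tau ZB_\tau$, as in the ADI splitting [PR55], gives
$$\|Z\|_{\mathcal L}\le\|A_\tau^{1/2}ZB_\tau^{1/2}\|_F. \tag{2.3}$$
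If $\gamma^{-1}\le \tau/t\le\gamma$, then
$$A_\tau\preceq\gamma^{1/2}A_t,\qquad B_\tau\preceq\gamma^{1/2}B_t,\qquad\text{and hence}\qquad \nu(t)\le\gamma^{1/2}\nu(\tau). \tag{2.4}$$

The first proposition is a weighted form of a standard inequality; cf. [HLB20].

**Proposition 2.1 (Exchange of a singular pair).** *If $X\in\mathcal M_r$ is second-order critical, then $\sigma_r(A_\tau^{1/2}XB_\tau^{1/2})\ge\nu(\tau)$ for every $\tau>0$.*

*Proof.* We may assume $N\neq0$. Let $\tilde X=A_\tau^{1/2}XB_\tau^{1/2}$ and $\tilde N=A_\tau^{-1/2}NB_\tau^{-1/2}$. Let $(\sigma,x,y)$ be the $r$th singular triplet of $\tilde X$, and $(\nu(\tau),u,v)$ the first one of $\tilde N$. Criticality gives $\tilde X^\top\tilde N=0$, so $u\perp x$. The curve
$$\tilde X-\sigma xy^\top+\sigma(x+\theta u)(y-\theta v)^\top$$
has rank $r$ for small $\theta$. Its velocity has squared Frobenius norm $2\sigma^2$, and its second-order coefficient is $-\sigma uv^\top$. Undoing the scaling and using (2.1) and (2.3), we get $0\le2\sigma^2-2\sigma\nu(\tau)$. ∎

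The second proposition provides a large family of test curves at the price of only $s^2$ constraints.

**Proposition 2.2 (Resolvent curves).** *Let $X\in\mathcal M_r$ be second-order critical, let $\operatorname{rank}Y\le s$, and set $E=X-Y$. On the space of $m\times m$ matrices $S$ with $\operatorname{range}S\subseteq\operatorname{range}E$, consider the quadratic form*
$$Q(S)=\|SE\|_{\mathcal L}^2+2\langle N,S^2E\rangle .$$
*Every subspace on which $Q$ is negative definite has dimension at most $s^2$.*

*Proof.* Suppose that $\operatorname{range}(SY)\subseteq\operatorname{range}X$. Then
$$X(\theta)=Y+(I-\theta S)^{-1}E=(I-\theta S)^{-1}(X-\theta SY)$$
has rank $r$ for small $\theta$, and (2.1) gives $Q(S)\ge0$. The condition on $S$ says that the induced map
$$\operatorname{range}Y\to(\operatorname{range}X+\operatorname{range}Y)/\operatorname{range}X$$
vanishes. Both spaces have dimension at most $s$, so this amounts to at most $s^2$ linear equations. ∎

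## 3 Theoretical analysis of the landscape

The analysis has three steps. We first split the range of $X-Y$ into spectral bands of $A$. We then bound the dimensions of the bands in two ways, according to how fast certain singular values decay within them. Finally, we balance the two bounds. Counting negative directions against constraints is reminiscent of the dimension arguments for the Burer–Monteiro method [BVB20].

### 3.1 Band decomposition

Fix $1\le s<m$, a second-order critical point $X\in\mathcal M_r$ with $r>s$, and a matrix $Y$ of rank at most $s$. Let $E=X-Y$ and $R=\nabla f(Y)$, so that $N=\mathcal LE+R$. The rank $p$ of $E$ satisfies $r-s\le p\le r+s$. Choose an orthonormal basis $W\in\mathbb R^{m\times p}$ of $\operatorname{range}E$ such that $W^\top AW$ is diagonal. Its diagonal entries are the Ritz values of $A$. Set
$$L=1+\Big\lfloor\log_{8/7}\frac{\lambda_m}{\lambda_{s+1}}\Big\rfloor,\qquad t_\ell=(7/8)^{\ell-1}\lambda_m,\quad \ell=1,\dots,L. \tag{3.1}$$

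*Band $\ell$* consists of the $d_\ell$ columns $W_\ell$ of $W$ whose Ritz values lie in $(\frac78t_\ell,t_\ell]$. Empty bands are ignored. These intervals cover $[\lambda_{s+1},\lambda_m]$, and $t_\ell\ge\lambda_{s+1}$ for all $\ell$. By Cauchy interlacing, at most $s$ Ritz values lie below $\lambda_{s+1}$. Therefore
$$r\le2s+\sum_\ell d_\ell. \tag{3.2}$$

For each band, we define $D_\ell=W_\ell^\top AW_\ell$ and
$$F_\ell=W_\ell^\top E(B+t_\ell I)^{1/2},\qquad G_\ell=W_\ell^\top N(B+t_\ell I)^{-1/2},\qquad Z_\ell=F_\ell-G_\ell .$$
The matrix $F_\ell$ has full row rank. Since $E=WW^\top E$, we have $W_\ell^\top AE=D_\ell W_\ell^\top E$, and so
$$Z_\ell=(I-D_\ell/t_\ell)\,F_\ell\;t_\ell(B+t_\ell I)^{-1}-W_\ell^\top R\,(B+t_\ell I)^{-1/2}.$$
As $\|I-D_\ell/t_\ell\|_2\le\frac18$, it follows for every $i$ that
$$\sigma_i(Z_\ell)\le\tfrac18\sigma_i(F_\ell)+\rho_\ell,\qquad \rho_\ell:=\|R\|_2/\sqrt{t_\ell}. \tag{3.3}$$
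Moreover, $G_\ell=t_\ell^{-1/4}W_\ell^\top NB_{t_\ell}^{-1/2}$ and $W_\ell^\top A_{t_\ell}W_\ell\preceq2t_\ell^{1/2}I$. Hence
$$\|G_\ell\|_2\le\sqrt2\,\nu(t_\ell). \tag{3.4}$$

### 3.2 Two counting estimates

We call a pair of integers $j\ge0$, $k\ge1$ with $j+k\le d_\ell$ *admissible* for band $\ell$ if
$$\sigma_{j+1}(F_\ell)\le2\sigma_{j+k}(F_\ell)\qquad\text{and}\qquad 10\rho_\ell\le\sigma_{j+k}(F_\ell).$$

**Proposition 3.1 (Rotations within bands).** *If $(j_\ell,k_\ell)$ is admissible for each band $\ell$ in a set $\mathcal J$, then*
$$\sum_{\ell\in\mathcal J}k_\ell(d_\ell-j_\ell-k_\ell)\le s^2 .$$

*Proof.* Take $S=\sum_{\ell\in\mathcal J}W_\ell\Omega_\ell W_\ell^\top$ with each $\Omega_\ell$ skew-symmetric. Since $W^\top AW$ is diagonal and $D_\ell\preceq t_\ell I$,
$$\|SE\|_{\mathcal L}^2\le\sum_\ell\|\Omega_\ell F_\ell\|_F^2,\qquad \langle N,S^2E\rangle=-\sum_\ell\langle\Omega_\ell G_\ell,\Omega_\ell F_\ell\rangle .$$
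Substituting $G_\ell=F_\ell-Z_\ell$ and using $2ab\le\frac12a^2+2b^2$, we obtain
$$Q(S)\le\sum_\ell\Big(-\|\Omega_\ell F_\ell\|_F^2+2\langle\Omega_\ell Z_\ell,\Omega_\ell F_\ell\rangle\Big)\le-\frac12\sum_\ell\operatorname{tr}(\Omega_\ell H_\ell\Omega_\ell^\top),$$
where $H_\ell=F_\ell F_\ell^\top-4Z_\ell Z_\ell^\top$.

We now fix a band and drop its index. Let $h_1\ge\dots\ge h_d$ be the eigenvalues of $H$. In an eigenbasis of $H$,
$$\operatorname{tr}(\Omega H\Omega^\top)=\sum_{i<i'}(h_i+h_{i'})\,\Omega_{ii'}^2 .$$
Put $\phi=\sigma_{j+k}(F)>0$ and $z=\sigma_{j+1}(Z)$. Weyl's inequalities give $h_k\ge\phi^2-4z^2$ and $h_{d-j}\ge-4z^2$. By (3.3) and admissibility, $z\le(\frac14+\frac1{10})\phi$, so $8z^2<\phi^2$. Thus $h_i+h_{i'}>0$ whenever $i\le k<i'\le d-j$.

The corresponding entries of the matrices $\Omega_\ell$ span a space of dimension $\sum_\ell k_\ell(d_\ell-j_\ell-k_\ell)$ on which $Q$ is negative definite. Proposition 2.2 concludes the proof. ∎

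This estimate is strong when many singular values of $F_\ell$ are comparable. The next one treats the opposite case. Given an integer $\mu\ge1$, we call band $\ell$ *steep* if
$$\sigma_{\lceil d_\ell/2\rceil}(F_\ell)\le2^{-\mu}\nu(t_\ell),$$
and *flat* otherwise.

**Proposition 3.2 (Total dimension of the steep bands).** *If $N\ne0$, then $\sum_{\ell\text{ steep}}d_\ell\le4s\lceil L/\mu\rceil$.*

*Proof.* It suffices to show that the steep bands among any $\mu$ consecutive bands have total dimension at most $4s$. Let $\tau$ be the largest $t_\ell$ in such a group, so that (2.4) holds for each $t=t_\ell$ of the group with $\gamma=(8/7)^{\mu-1}$.

Let $\Delta=W^\top A_\tau W$, a diagonal matrix. The $p\times n$ matrix $\Delta^{1/2}W^\top EB_\tau^{1/2}$ has the same nonzero singular values as $A_\tau^{1/2}EB_\tau^{1/2}$. By Proposition 2.1 and $\operatorname{rank}Y\le s$, at least $r-s$ of them are at least $\nu(\tau)$. Since $p\le r+s$, any subspace of $\mathbb R^p$ whose nonzero vectors satisfy
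$$\|B_\tau^{1/2}E^\top W\omega\|<\nu(\tau)\,\|\Delta^{-1/2}\omega\| \tag{3.5}$$
has dimension at most $2s$.

For a steep band $\ell$ of the group, let $\mathcal V_\ell$ be the span of the left singular vectors of $F_\ell$ with index at least $\lceil d_\ell/2\rceil$. We regard it as a subspace of $\mathbb R^p$. Its dimension is at least $d_\ell/2$. For $\omega_\ell\in\mathcal V_\ell$, steepness and (2.4) give
$$\|B_\tau^{1/2}E^\top W\omega_\ell\|\le\gamma^{1/4}t_\ell^{-1/4}\,2^{-\mu}\nu(t_\ell)\|\omega_\ell\|,\qquad \|\omega_\ell\|\le\sqrt2\,\gamma^{1/4}t_\ell^{1/4}\|\Delta^{-1/2}\omega_\ell\|,$$
together with $\nu(t_\ell)\le\gamma^{1/2}\nu(\tau)$.

The vectors $\Delta^{-1/2}\omega_\ell$ of different bands are orthogonal. For $\omega=\sum_\ell\omega_\ell$, the Cauchy–Schwarz inequality therefore yields
$$\|B_\tau^{1/2}E^\top W\omega\|\le\sqrt{2\mu}\,\gamma\,2^{-\mu}\,\nu(\tau)\|\Delta^{-1/2}\omega\| .$$
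Since $\sqrt{2\mu}\,\gamma\,2^{-\mu}=\sqrt{\mu/2}\,(4/7)^{\mu-1}<1$, inequality (3.5) holds on $\bigoplus_\ell\mathcal V_\ell$. Hence $\sum_\ell d_\ell/2\le2s$. ∎

### 3.3 Rank bounds

We first state the stable version, in which $X_*$ is arbitrary. Let $\alpha$ be the smaller of the least eigenvalues of $A$ and $B$.

**Theorem 3.3 (Error of second-order critical points).** *Let $1\le s<m$, let $L$ be given by (3.1), and let $\mu\ge1$ be an integer. If*
$$r>2s+L+2s\sqrt{(\mu+1)L}+4s\lceil L/\mu\rceil, \tag{3.6}$$
*then every second-order critical point $X\in\mathcal M_r$ satisfies*
$$\|X-X_*\|_2\le\frac{10\cdot2^\mu}{\alpha}\ \min_{\operatorname{rank}Y\le s}\|AY+YB-C\|_2 .$$

*Proof.* Fix $Y$ of rank at most $s$. We claim that $\nu(t_\ell)\le10\cdot2^\mu\rho_\ell$ for some $\ell$.

Suppose not. Then $N\neq 0$, and (3.3) and (3.4) give
$$\tfrac78\sigma_1(F_\ell)\le\sqrt2\,\nu(t_\ell)+\rho_\ell,\qquad\text{so}\qquad \sigma_1(F_\ell)\le2\nu(t_\ell).$$
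In a flat band, the first $\lceil d_\ell/2\rceil$ singular values of $F_\ell$ thus lie in $(2^{-\mu}\nu(t_\ell),2\nu(t_\ell)]$. They all exceed $10\rho_\ell$. This range is a union of $\mu+1$ intervals of the form $(c,2c]$. By the pigeonhole principle, there is an admissible pair with
$$j_\ell+k_\ell\le\lceil d_\ell/2\rceil,\qquad k_\ell\ge\lceil d_\ell/2\rceil/(\mu+1).$$
Proposition 3.1 gives $\sum_{\ell\text{ flat}}\lfloor d_\ell/2\rfloor^2\le(\mu+1)s^2$. By the Cauchy–Schwarz inequality,
$$\sum_{\ell\text{ flat}}d_\ell\le L+2s\sqrt{(\mu+1)L}.$$
Together with Proposition 3.2 and (3.2), this contradicts (3.6), and the claim follows.

Let $t=t_\ell\ge\alpha$ be given by the claim. We have $X-X_*=\int_0^\infty e^{-\theta A}Ne^{-\theta B}\,d\theta$. For a unit vector $x$,
$$\int_0^\infty\|A_t^{1/2}e^{-\theta A}x\|^2\,d\theta=\tfrac12x^\top A_tA^{-1}x\le\sqrt t/\alpha,$$
and the same holds for $B$. The Cauchy–Schwarz inequality then gives $\|X-X_*\|_2\le\nu(t)\sqrt t/\alpha\le10\cdot2^\mu\|R\|_2/\alpha$. ∎

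With $\mu=1$, any $r>10sL$ gives the constant $20/\alpha$, which does not depend on the condition number. For solutions of exact low rank, the constant is irrelevant and we can optimize $\mu$.

**Theorem 3.4 (Upper bound on the threshold).** *Let $\operatorname{rank}X_*\le s$ with $1\le s<m$. Every spurious point of (1.1) has rank*
$$r\le2s+L+\min\{s^2,\ 12sL^{2/3}\}.$$
*For larger $r$, the matrix $X_*$ is the only local minimizer of $f$ on the set of matrices of rank at most $r$.*

*Proof.* We may assume $r>s$. Take $Y=X_*$, so that $R=0$.

The pair $(0,1)$ is then admissible for every nonempty band. Proposition 3.1 gives $\sum_\ell d_\ell\le L+s^2$, and (3.2) yields the first bound.

For the second bound, take $\mu=\lceil L^{1/3}\rceil$. Then $\mu+1\le3L^{1/3}$ and $\lceil L/\mu\rceil\le2L^{2/3}$. The right-hand side of (3.6) is therefore at most $2s+L+12sL^{2/3}$. Above this rank, Theorem 3.3 forces $X=X_*$.

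Finally, a local minimizer of rank exactly $r$ would be spurious. At a local minimizer of smaller rank, every rank-one direction is feasible, so $\nabla f$ vanishes there. ∎

The theorem also covers operators $X\mapsto A_1XB_1+A_2XB_2$ with symmetric positive definite coefficients, such as those of tensor-product finite elements. The substitution $X\mapsto A_2^{1/2}XB_1^{1/2}$ reduces them to (1.1).

### 3.4 The complex case

The term $L$ appears because a real band of dimension one has no rotations. A complex one does. Consider (1.1) for complex matrices, with $A$ and $B$ Hermitian positive definite and the inner product $\operatorname{Re}\operatorname{tr}(Z_1^*Z_2)$.

**Theorem 3.5 (A threshold independent of the operator).** *Over $\mathbb C$, if $\operatorname{rank}X_*\le s$, then every spurious point has rank $r\le2s^2+s$.*

*Proof.* The proof of Proposition 2.2 now produces at most $2s^2$ real equations. Take $Y=X_*$ and $W$ as in Section 3.1. Let $S=\mathrm i\,W\Theta W^*$, with $\Theta$ real and diagonal. As $\Theta$ commutes with $W^*AW$, we have $\langle\mathcal LE,S^2E\rangle=-\|SE\|_{\mathcal L}^2$. Hence $Q(S)=-\|SE\|_{\mathcal L}^2<0$ for $\Theta\ne0$. It follows that $r-s\le p\le2s^2$. ∎

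## 4 Construction of spurious local minimizers

In this section $B=A$, and we work in an orthonormal eigenbasis of $A$. We select a set $\mathcal I$ of eigenvectors, with eigenvalues $a_x$ for $x\in\mathcal I$. Vectors and matrices indexed by $\mathcal I$ are extended by zero.

### 4.1 Critical points from Schur complements

Partition $\mathcal I$ into $k$ *classes* with indicator vectors $\mathbf 1_1,\dots,\mathbf 1_k$. The eigenvalues within each class are assumed distinct. Let
$$K_{xy}=\frac{\sqrt{a_xa_y}}{a_x+a_y},\qquad D=\operatorname{diag}(a_x^{1/4}).$$
Let $K_0$ be obtained from $K$ by setting the entries between different classes to zero. Its diagonal blocks are scaled Cauchy matrices, so $K_0$ is positive definite.

Choose a subspace $\mathcal W\subsetneq\mathbb R^{\mathcal I}$ that contains all the $\mathbf 1_c$, and let the columns of $\Psi$ form a basis of $D\mathcal W$. We define
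$$E=D^{-1}K_0D^{-1},\qquad X_*=-E\Psi(\Psi^\top E\Psi)^{-1}\Psi^\top E,\qquad X=X_*+E, \tag{4.1}$$
and take $C=\mathcal LX_*$.

**Proposition 4.1 (Hessian at the Schur complement).** *The matrix $X_*$ has rank $\dim\mathcal W$. The matrix $X$ is a critical point of rank $|\mathcal I|-\dim\mathcal W$, and $\|X-X_*\|_F\ge\|X_*\|_F$. For a tangent vector $T$ at $X$, let $\hat T=DT_{\mathcal I\mathcal I}D$. Then*
$$w^\top\hat Tw'=0\quad\text{for all } w,w'\in\mathcal W,\qquad \sum_{x,y\in\mathcal I}\frac{\hat T_{xy}^2}{K_{xy}}\le\|T\|_{\mathcal L}^2, \tag{4.2}$$
*and*
$$\mathcal H(T)=\|T\|_{\mathcal L}^2+2\sum_{c=1}^k(\hat T^\top\mathbf 1_c)^\top K_0^{-1}(\hat T\mathbf 1_c). \tag{4.3}$$

*Proof.* We have $X_*=-E^{1/2}\Pi E^{1/2}$ and $X=E^{1/2}(I-\Pi)E^{1/2}$, where $\Pi$ is the orthogonal projector onto the range of $E^{1/2}\Psi$. This gives the ranks and the identities $X\Psi=0$ and $XE^+X=X$. It also gives $E\succeq-X_*\succeq0$, and hence the bound on the error.

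With $b_c=D\mathbf 1_c$, the gradient is $N=\mathcal LE=\sum_cb_cb_c^\top$. Since $Xb_c=0$ and $X$ is symmetric, $X$ is critical.

A tangent vector has the form $T=XT_1+T_2X$, so $\Psi^\top T\Psi=0$. This is the first relation in (4.2). The second follows from $\|T\|_{\mathcal L}^2\ge\sum_{x,y\in\mathcal I}(a_x+a_y)T_{xy}^2$.

Finally, $Tb_c$ and $T^\top b_c$ lie in the range of $X$. On this range, $X^+$ and $E^+=DK_0^{-1}D$ define the same bilinear form, because $XE^+X=X$. Substituting $Tb_c=D^{-1}\hat T\mathbf 1_c$ and its analogue for $T^\top$ in (2.2) gives (4.3). ∎

### 4.2 Solutions of rank one

**Theorem 4.2 (The logarithmic term is necessary).** *Suppose that $A$ has eigenvalues $a_0,\dots,a_r$ with $a_{x+1}\ge256\,a_x$. Then there is an $X_*$ of rank one for which $f$ has a strict local minimizer $X$ on $\mathcal M_r$ with $\|X-X_*\|_F\ge\|X_*\|_F$.*

*Proof.* Use (4.1) with one class and $\mathcal W=\operatorname{span}\{\mathbf 1\}$. We have $K_{xx}=\frac12$ and $K_{xy}\le16^{-|x-y|}$. The off-diagonal row sums of $K$ are thus at most $\frac2{15}$, and $K\succeq\frac{11}{30}I$.

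Split $\hat T=\hat T_{\rm s}+\hat T_{\rm a}$ into its symmetric and skew-symmetric parts. Then
$$(\hat T^\top\mathbf 1)^\top K^{-1}(\hat T\mathbf 1)\ge-(\hat T_{\rm a}\mathbf 1)^\top K^{-1}(\hat T_{\rm a}\mathbf 1)\ge-\tfrac{30}{11}\|\hat T_{\rm a}\mathbf 1\|^2 .$$
The diagonal of $\hat T_{\rm a}$ vanishes. The Cauchy–Schwarz inequality in each row and (4.2) give
$$\|\hat T_{\rm a}\mathbf 1\|^2\le\tfrac2{15}\sum_{x,y}(\hat T_{\rm a})_{xy}^2/K_{xy}\le\tfrac2{15}\|T\|_{\mathcal L}^2 .$$
By (4.3), $\mathcal H(T)\ge\frac3{11}\|T\|_{\mathcal L}^2$. ∎

For $r=1$, this example reduces by diagonal scaling to a $2\times2$ weighted approximation problem of the kind considered in [LZT16].

### 4.3 Solutions of higher rank

To reach the exponent $2/3$, we must pack eigenvalues much more densely. The following classical estimate bounds the resulting loss of conditioning in $K_0$.

**Lemma 4.3 (Inverse of a Cauchy matrix).** *If each class has $P$ eigenvalues, with consecutive ratios at least $e^\eta$ for some $\eta>0$, then $\|K_0^{-1}\|_2\le2Pe^{\pi^2/\eta}$.*

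*Proof.* Within one class, the inversion formula for Cauchy matrices [Sch59] gives
$$(K_0^{-1})_{xx}=2\prod_{y\ne x}\Big(\frac{a_x+a_y}{a_x-a_y}\Big)^2\le2\prod_{i\ge1}\coth^4\frac{\eta i}2 .$$
Moreover,
$$\sum_{i\ge1}\log\coth\frac{\eta i}2\le\int_0^\infty\log\coth\frac{\eta\xi}2\,d\xi=\frac{\pi^2}{4\eta}.$$
The norm of each block of $K_0^{-1}$ is at most its trace, and the claim follows. ∎

**Theorem 4.4 (The other two terms are necessary).** *Let $k\ge1$ and $d\ge2$, and set $q=e^{32\sqrt d}$. Suppose that $A$ has $kd^2$ eigenvalues $a_{c,u,v}$, counted with multiplicity, where $c\le k$ and $u,v\le d$. Suppose that, for all indices,*
$$a_{c,u,v+1}\ge e^{1/\sqrt d}\,a_{c,u,v},\qquad a_{c',u+1,v'}\ge q\,a_{c,u,v}. \tag{4.4}$$
*Then there is an $X_*$ of rank $k(2d-1)$ for which $f$ has a strict local minimizer $X$ of rank $k(d-1)^2$ with $\|X-X_*\|_F\ge\|X_*\|_F$. The point $X$ remains a strict local minimizer over $\mathbb C$.*

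*Proof.* The classes are indexed by $c$. We call $u$ the *window* of the index $(c,u,v)$. Let $\mathcal W$ be spanned by the indicator vectors $\mathbf 1_{c,u,\cdot}$ and $\mathbf 1_{c,\cdot,v}$, where a dot marks a free index. Then $\dim\mathcal W=k(2d-1)$, and Proposition 4.1 gives the ranks and the error bound.

The idea is that tangency replaces all the entries inside a window by entries between windows, which carry a large energy. Fix $x=(c',u,v)$ and a class $c$. By (4.2), we have $\mathbf 1_{c',\cdot,v}^\top\hat T\,\mathbf 1_{c,u,\cdot}=0$. Subtracting this from $(\hat T\mathbf 1_c)_x$ cancels the entries whose two indices both lie in window $u$, and leaves
$$(\hat T\mathbf 1_c)_x=\sum_{u'\ne u}\sum_{v'=1}^d\Big(\hat T_{(c',u,v),(c,u',v')}-\hat T_{(c',u',v),(c,u,v')}\Big). \tag{4.5}$$

By (4.4), the entries of $K$ between windows $u$ and $u'$ are at most $q^{-|u-u'|/2}$. Their sum over the positions in (4.5) is thus at most $4d/(\sqrt q-1)$. As $x$ and $c$ vary, each position occurs at most twice. The Cauchy–Schwarz inequality and (4.2) therefore give
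$$\sum_c\|\hat T\mathbf 1_c\|^2\le\frac{8d}{\sqrt q-1}\|T\|_{\mathcal L}^2 .$$
The same bound holds for $\hat T^\top$.

Lemma 4.3 applies with $P=d^2$ and $\eta=1/\sqrt d$. By (4.3),
$$\big|\mathcal H(T)-\|T\|_{\mathcal L}^2\big|\le\frac{32\,d^3e^{\pi^2\sqrt d}}{\sqrt q-1}\|T\|_{\mathcal L}^2\le\tfrac12\|T\|_{\mathcal L}^2 .$$
The last step uses $d^3\le e^{6(\sqrt d-1)}$ and $\pi^2+6<16$. Hence $\mathcal H>0$.

For complex $T$, the sum in (4.3) is replaced by its real part. We have only estimated its modulus, so the argument is unchanged. ∎

Taking $k=1$ shows that the quadratic growth in Theorem 3.5 cannot be improved.

## 5 The threshold for the LYAP problem

Let $A=B=h^{-2}\operatorname{tridiag}(-1,2,-1)\in\mathbb R^{n\times n}$ with $h=1/(n+1)$. The eigenvalues $\lambda_i=4h^{-2}\sin^2(i\pi h/2)$ satisfy
$$4i^2\le\lambda_i\le\pi^2i^2,\qquad \frac{\lambda_{i'}}{\lambda_i}\ge\frac{i'}{i}\quad\text{for } i\le i'\le\frac n2. \tag{5.1}$$
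The second inequality holds because $\sin^2\xi/\xi$ increases on $(0,\pi/4]$.

Let $r_{\max}(n,s)$ be the largest rank of a spurious point, over all right-hand sides $C$ whose solution has rank at most $s$.

**Theorem 5.1 (Sharp threshold).** *There are absolute constants $c_1,c_2>0$ such that, for all $s\ge1$ and $n\ge32s$, with $\Lambda=\log(n/s)$,*
$$c_1\big(\Lambda+\min\{s^2,s\Lambda^{2/3}\}\big)\le r_{\max}(n,s)\le c_2\big(\Lambda+\min\{s^2,s\Lambda^{2/3}\}\big).$$
*If $\Lambda\ge100$, the lower bound is achieved by a strict local minimizer whose relative Frobenius error is at least one.*

*Proof.* We have $\lambda_n/\lambda_{s+1}\le(n+1)^2/(s+1)^2\le(n/s)^2$, so $L\le1+15\Lambda$. The upper bound follows from Theorem 3.4.

By (5.1), $\lambda_{32i}\ge256\lambda_i$. Applying Theorem 4.2 to $\lambda_1,\lambda_{32},\lambda_{32^2},\dots$ gives
$$r_{\max}\ge\lfloor\log_{32}n\rfloor\ge\Lambda/7 .$$
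This proves the lower bound for $s\le2$.

Let $s\ge3$ and $\Lambda\ge100$. We set
$$d=\min\Big\{\Big\lfloor\frac{s+1}2\Big\rfloor,\ \Big\lfloor\Big(\frac\Lambda{34}\Big)^{2/3}\Big\rfloor\Big\}\ge2,\qquad k=\Big\lfloor\frac s{2d-1}\Big\rfloor\ge1,$$
and, for $u,v\le d$,
$$\xi_{u,v}=kd\,\exp\Big(34\sqrt d\,(u-1)+\frac{2(v-1)}{\sqrt d}\Big).$$
The interval $[\xi_{u,v},\,e^{1/\sqrt d}\xi_{u,v}]$ has length at least $k$, so it contains $k$ distinct integers. We use them as the indices of the eigenvalues $a_{1,u,v},\dots,a_{k,u,v}$.

All these indices are at most $\frac12kd\,e^{34d^{3/2}}\le\frac12se^\Lambda=\frac n2$. Indices at consecutive values of $v$ have ratio at least $e^{1/\sqrt d}$, and indices in consecutive windows have ratio at least $e^{32\sqrt d}$. By (5.1), condition (4.4) holds. Theorem 4.4 then gives a solution of rank $k(2d-1)\le s$ and a strict local minimizer of rank
$$k(d-1)^2\ge\frac{sd}{16}\ge\frac1{336}\min\{s^2,s\Lambda^{2/3}\}.$$
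The larger of the two examples proves the lower bound.

It remains to treat $s\ge3$ and $\Lambda<100$, where the claimed order is $s$. Take any $X_*$ of rank $s$, and minimize $f$ over the matrices of rank at most $s-1$. The gradient does not vanish at a minimizer, so its rank is exactly $s-1$. Hence $r_{\max}\ge s-1$. ∎

Up to a constant factor, $\Lambda$ is the number of grid levels in a dyadic hierarchy that are fine enough to hold a matrix of rank $s$. The theorem exhibits three regimes.

| Rank of the solution | Order of $r_{\max}$ |
|---|---|
| $s\le\Lambda^{1/2}$ | $\Lambda$ |
| $\Lambda^{1/2}\le s\le\Lambda^{2/3}$ | $s^2$ |
| $s\ge\Lambda^{2/3}$ | $s\Lambda^{2/3}$ |

Second-order information is indispensable here. Proposition 4.1, with one class and $\mathcal W=\operatorname{span}\{\mathbf 1\}$, gives for every $r<n$ a solution of rank one and a first-order critical point of rank $r$ with relative error at least one. The gradient-based stopping test of RMAR1 accepts such a point.

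## 6 Conclusion and outlook

We determined, up to absolute constants, the rank beyond which the discrete Poisson energy has no spurious second-order critical points. In real arithmetic, this rank must grow under mesh refinement even for solutions of rank one. The growth is only logarithmic, and for larger $s$ a factor $\Lambda^{2/3}$ of extra rank is necessary and sufficient. In complex arithmetic, a rank quadratic in $s$ suffices on every mesh.

We did not optimize the constants. They are too large to account for the ranks between 5 and 17 in the experiments of [PRS26], and the examples of Theorem 4.4 need extremely fine grids. The results concern exact second-order critical points and do not give an iteration bound. It remains open whether the same threshold governs the semilinear problems of [PRS26], and whether the factor $2^\mu$ in Theorem 3.3 is necessary.
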